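# A Drift Proof of Accelerated Rates in Stochastic Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, King, Lyu and Yang showed that a multi-stage method accelerates stochastic zeroth-order convex optimization under a local error bound. Their two main theorems contain seven guarantees, for one-point and two-point evaluations, in expectation and with high probability. We derive all seven, for the same algorithm and parameters, from one inequality for the expected squared distance to a minimizer. Summing this inequality gives the bounds in expectation. Shifting the squared distance by a constant makes the inequality multiplicative, which gives the bounds with high probability. Neither martingale concentration inequalities nor concentration of measure is needed. Since the argument uses only second moments, it also reduces the dimension factor in the two-point high probability bound from $d^2$ to $d$.

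## 1 Introduction

Stochastic zeroth-order convex optimization (SZCO) is the task of solving

$$\min_{\mathbf x\in\Omega} f(\mathbf x)\triangleq \mathbb E_\xi[f(\mathbf x;\xi)] \tag{1}$$

from function values alone, where $\Omega\subset\mathbb R^d$ is compact and convex and each $f(\cdot;\xi)$ is convex. Each sampled function may be queried once (one-point evaluation, OPE) or twice (two-point evaluations, TPE).

[Yu *et al.*, 2018] proved that restarting with decreasing step sizes and smoothing parameters improves the iteration complexity when $f$ satisfies a local error bound (LEB). Their analysis starts from a pathwise regret bound containing a martingale remainder and a sum of squared estimator norms. Both are harmless in expectation. For high probability, the former is handled by a martingale concentration inequality and the latter by an almost sure bound on the estimator. The two kinds of guarantee therefore use different estimates and separate parameter calculations.

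**Our Contributions.** We show that neither random sum has to be controlled. In the high probability version of the algorithm, the squared distance $V$ to a minimizer is bounded during a stage. A suitable shift and rescaling of $V$ then stays between $2$ and $3$, so an additive decrease of its conditional mean is also a multiplicative decrease. An exponential tail follows from $1+s\le e^s$ and Markov's inequality. As a result, all seven guarantees reduce to a single condition on the parameters, Eq. (8). We also prove every estimator bound that we use. Table 1 summarizes the simplification.

Table 1: Ingredients of the two proofs.

| | [Yu *et al.*, 2018] | this paper |
|---|---|---|
| basic inequality | pathwise regret bound | one-step bound on a conditional mean |
| tail estimate | Azuma-type inequality | $1+s\le e^s$ and Markov's inequality |
| size of the estimator | second moment, and an almost sure bound for tails | second moment |
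| $O(d)$ second moment for TPE | concentration on the sphere | Cauchy–Schwarz along a half circle |
| conditions on parameters | derived for each guarantee | one for all guarantees |
| TPE, high probability | $\widetilde O(d^2/\epsilon^{2(1-\theta)})$ | also $\widetilde O(d/\epsilon^{2(1-\theta)})$ |

**Related Work.** The algorithm, its parameters and the induction over stages are those of [Yu *et al.*, 2018], and our argument in expectation is a condensed form of theirs. Their method builds on first-order restart schemes [Hazan and Kale, 2014; Yang and Lin, 2015; Xu *et al.*, 2016]. The closest earlier high probability proof, in [Xu *et al.*, 2016], uses the same martingale estimate as theirs. The one-step inequality is standard [Nemirovski *et al.*, 2009].

Turning a positive Lyapunov function into a multiplicative supermartingale is a classical device for Markov processes [Donsker and Varadhan, 1975]. So is the passage from uniform bounds on conditional means to exponential moments [Khas'minskii, 1959]. Our contribution is to apply it to the shifted squared distance. Exponential supermartingales also appear in the analyses of stochastic gradient methods by [Law *et al.*, 2022; van Parys, 2026]. There the Lyapunov function is placed in the exponent, and the noise is assumed to have light tails.

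The $O(d)$ second moment for TPE is due to [Shamir, 2017], and [Akhavan *et al.*, 2022] obtain bounds of this type from Poincaré inequalities. Our proof adapts the rotation argument of Maurey and Pisier [Pisier, 1986]. High probability bounds linear in $d$ are known for strongly convex losses [Ye, 2026], and zeroth-order methods with clipping and restarts are studied in [Kornilov *et al.*, 2023].

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(\mathbf x,r)$ for a closed ball, and $\Pi_{\mathbb D}$ for the projection onto a closed convex set $\mathbb D$. Problem (1) has optimal value $f_*$ and optimal set $\Omega_*$. Put $\Delta(\mathbf x)=f(\mathbf x)-f_*$, which is nonnegative on $\Omega$.

**Assumption 1.** *The initial point $\mathbf x_0\in\Omega$ satisfies $\Delta(\mathbf x_0)\le\epsilon_0$. Every $f(\cdot;\xi)$ is convex and $G$-Lipschitz on a convex set containing $\Omega$ and all possible query points. For OPE, all queried values lie in $[-B,B]$.*

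In the *smooth case*, each $\nabla f(\cdot;\xi)$ is also $L$-Lipschitz on that set. These are the hypotheses as used in [Yu *et al.*, 2018], whose estimator bounds likewise apply them at the query points, with one $B$ for all stages.

### 2.1 Noisy Gradient Estimators

Fix $\mathbf x\in\Omega$ and $\delta>0$. The three estimators are

$$\mathbf g^{\rm f}=\frac d\delta f(\mathbf x+\delta\mathbf u;\xi)\,\mathbf u, \tag{2}$$

$$\mathbf g^{\rm a}=\frac d{2\delta}\big(f(\mathbf x+\delta\mathbf u;\xi)-f(\mathbf x-\delta\mathbf u;\xi)\big)\mathbf u, \tag{3}$$

$$\mathbf g^{\rm n}=\frac 1{\delta}\big(f(\mathbf x+\delta\mathbf u;\xi)-f(\mathbf x;\xi)\big)\mathbf u. \tag{4}$$

They come from [Flaxman *et al.*, 2005], [Agarwal *et al.*, 2010] and [Nesterov and Spokoiny, 2017], respectively. The direction $\mathbf u$ is independent of $\xi$. It is uniform on the unit sphere in Eqs. (2) and (3), and standard Gaussian in Eq. (4). The next two lemmas are versions of known facts, and are proved in the appendix.

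**Lemma 1 (Bias).** *For every $\mathbf z\in\Omega_*$, the estimators satisfy*

$$\langle\mathbb E\mathbf g,\mathbf x-\mathbf z\rangle\ge\Delta(\mathbf x)-\beta,$$

*with $\beta=G\delta$ for $\mathbf g^{\rm f}$ and $\mathbf g^{\rm a}$. In the smooth case, one may take $\beta=L\delta^2/2$ for these two and $\beta=dL\delta^2/2$ for $\mathbf g^{\rm n}$.*

**Lemma 2 (Second moments).** *We have $\mathbb E\|\mathbf g^{\rm f}\|^2\le d^2B^2/\delta^2$ and $\mathbb E\|\mathbf g^{\rm a}\|^2\le\min\{d^2,5d\}G^2$. In the smooth case, $\mathbb E\|\mathbf g^{\rm n}\|^2\le2(d+2)G^2+(d+2)^3L^2\delta^2/2$.*

Let $\kappa$ be any absolute constant for which $\mathbb E\|\mathbf g^{\rm a}\|^2\le\kappa dG^2$ always holds. It is written $b^2C$ in [Yu *et al.*, 2018], and Lemma 2 shows that $\kappa=5$ is admissible.

**Proposition 1.** *Let a closed convex set $\mathbb D\subseteq\Omega$ contain $\mathbf z\in\Omega_*$. If $\beta$ is as in Lemma 1 and $\mathbb E\|\mathbf g\|^2\le M^2$, then for $\eta>0$,*

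$$\mathbb E\|\Pi_{\mathbb D}[\mathbf x-\eta\mathbf g]-\mathbf z\|^2\le\|\mathbf x-\mathbf z\|^2+\eta\big(2\beta+\eta M^2-2\Delta(\mathbf x)\big).$$

*Proof.* Projection onto $\mathbb D$ does not increase the distance to $\mathbf z$. Expand $\|\mathbf x-\mathbf z-\eta\mathbf g\|^2$, take expectations and apply Lemma 1. ∎

### 2.2 Local Error Bound (LEB) Condition

**Definition 1.** *The LEB condition with exponent $\theta\in(0,1]$ and constant $c>0$ is*

$$\operatorname{dist}(\mathbf x,\Omega_*)\le c\,\Delta(\mathbf x)^\theta\quad\text{for all }\mathbf x\in\Omega. \tag{5}$$

## 3 Our Generic Analysis

Given an accuracy $\epsilon\in(0,\epsilon_0)$ and a failure probability $p\in(0,1)$, set

$$K=\lceil\log_2(\epsilon_0/\epsilon)\rceil,\qquad\epsilon_k=\epsilon_0/2^k,\qquad D_k=c\,\epsilon_{k-1}^\theta,$$

so that $\epsilon/2<\epsilon_K\le\epsilon$. Table 2 lists the five parameter settings of [Yu *et al.*, 2018].

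**Algorithm 1** ([Yu *et al.*, 2018]). For $k=1,\dots,K$:

1. Set $\mathbf x_k^1=\mathbf x_{k-1}$. Let $\mathbb D_k=\Omega$ in the *plain* version, and $\mathbb D_k=\Omega\cap\mathbb B(\mathbf x_{k-1},D_k)$ in the *localized* version.
2. For $\tau=1,\dots,t$, form an estimator $\mathbf g_k^\tau$ at $\mathbf x_k^\tau$ with parameter $\delta_k$ and fresh $(\mathbf u,\xi)$. Set $\mathbf x_k^{\tau+1}=\Pi_{\mathbb D_k}[\mathbf x_k^\tau-\eta_k\mathbf g_k^\tau]$.
3. Set $\mathbf x_k=\frac1t\sum_{\tau=1}^t\mathbf x_k^\tau$.

The output is $\mathbf x_K$, after $Kt$ iterations in total.

Table 2: Parameter settings. S2 and S4 apply in the smooth case.

| setting | estimator | $\delta_k$ | $\eta_k$ |
|---|---|---|---|
| S1 | $\mathbf g^{\rm f}$ | $\epsilon_k/(6G)$ | $\epsilon_k^3/(54G^2d^2B^2)$ |
| S2 | $\mathbf g^{\rm f}$ | $\sqrt{\epsilon_k/(3L)}$ | $2\epsilon_k^2/(9Ld^2B^2)$ |
| S3 | $\mathbf g^{\rm a}$ | $\epsilon_k/(6G)$ | $2\epsilon_k/(3\kappa dG^2)$ |
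| S4 | $\mathbf g^{\rm n}$ | $\sqrt{\epsilon_k/(4dL)}$ | $\min\{\epsilon_k/(4(d+4)G^2),\ 2d/((d+6)^3L)\}$ |
| S5 | $\mathbf g^{\rm a}$ | $\epsilon_k/(8G)$ | $\epsilon_k/(2d^2G^2)$ |

In every setting, the stage length is determined by

$$N=\max_{1\le k\le K}\frac{D_k^2}{\eta_k\epsilon_k}. \tag{6}$$

We take

$$t=\lceil N\rceil\ \text{ (plain)},\qquad t=\lceil24N\log(2K/p)\rceil\ \text{ (localized)}. \tag{7}$$

Any larger $t$ gives the same accuracy guarantees. Orders of growth refer to small $\epsilon$, with constants depending on $c,G,L,B$. The notation $\widetilde O$ also hides the factors $K$ and $\log(2K/p)$.

**Theorem 1 (Results for OPE).** *Suppose that Assumption 1 and Eq. (5) hold. For $\theta\in(0,1/2]$, the plain version achieves $\mathbb E\Delta(\mathbf x_K)\le\epsilon$*

- *R-I: in setting S1, where $t=O(d^2/\epsilon^{2(2-\theta)})$;*
- *R-II: in setting S2, where $t=O(d^2/\epsilon^{3-2\theta})$.*

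*For $\theta\in(0,1]$, the localized version achieves $\Delta(\mathbf x_K)\le\epsilon$ with probability at least $1-p$*

- *R-III: in setting S1, where $t=\widetilde O(d^2/\epsilon^{2(2-\theta)})$;*
- *R-IV: in setting S2, where $t=\widetilde O(d^2/\epsilon^{3-2\theta})$.*

**Theorem 2 (Results for TPE).** *Suppose that Assumption 1 and Eq. (5) hold. For $\theta\in(0,1/2]$, the plain version achieves $\mathbb E\Delta(\mathbf x_K)\le\epsilon$*

- *R-I: in setting S3, where $t=O(d/\epsilon^{2(1-\theta)})$;*
- *R-II: in setting S4, where $t=O(d/\epsilon^{2(1-\theta)})$.*

*For $\theta\in(0,1]$, the localized version achieves $\Delta(\mathbf x_K)\le\epsilon$ with probability at least $1-p$*

- *R-III: in setting S5, where $t=\widetilde O(d^2/\epsilon^{2(1-\theta)})$;*
- *R-IV: in setting S3, where $t=\widetilde O(d/\epsilon^{2(1-\theta)})$.*

**Remark 1:** In each case the iteration complexity $Kt$ is $\widetilde O$ of the displayed rate. The first seven statements are those of [Yu *et al.*, 2018], with the same labels. R-IV of Theorem 2 is additional, and closes the gap in $d$ discussed in their Remark 3.

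**Convergence Analyses.** We prove both theorems together.

*The drift inequality.* Let $\beta_k$ and $M_k^2$ be the bias and second moment bounds of Section 2.1 at $\delta=\delta_k$, with $M_k^2=\kappa dG^2$ in S3 and $M_k^2=d^2G^2$ in S5. Substitution gives the following values. The last column uses $D_k^2\le4c^2\epsilon_k^{2\theta}$ and $\epsilon_k>\epsilon/2$.

| setting | $2\beta_k/\epsilon_k$ | $\eta_kM_k^2/\epsilon_k$ | $N$ |
|---|---|---|---|
| S1 | $1/3$ | $2/3$ | $O(d^2/\epsilon^{4-2\theta})$ |
| S2 | $1/3$ | $2/3$ | $O(d^2/\epsilon^{3-2\theta})$ |
| S3 | $1/3$ | $2/3$ | $O(d/\epsilon^{2-2\theta})$ |
| S4 ($\theta\le1/2$) | $1/4$ | $\le1/2+1/4$ | $O\big((1+d\epsilon)\,d/\epsilon^{2-2\theta}\big)$ |
| S5 | $1/4$ | $1/2$ | $O(d^2/\epsilon^{2-2\theta})$ |

This yields the stated orders of $t$ (see Remark 2 for S4). It also shows that in every setting

$$2\beta_k+\eta_kM_k^2\le\epsilon_k. \tag{8}$$

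Fix a stage $k$. Let $\mathbf z=\Pi_{\Omega_*}[\mathbf x_{k-1}]$, $V_\tau=\|\mathbf x_k^\tau-\mathbf z\|^2$ and $\Delta_\tau=\Delta(\mathbf x_k^\tau)\ge0$. Write $\mathbb E_\tau$ for the expectation conditioned on everything drawn before $\mathbf g_k^\tau$. Whenever $\mathbf z\in\mathbb D_k$, Proposition 1 and Eq. (8) give

$$\mathbb E_\tau V_{\tau+1}\le V_\tau+\eta_k(\epsilon_k-2\Delta_\tau). \tag{9}$$

By convexity, we also have $t\,\Delta(\mathbf x_k)\le\sum_{\tau=1}^t\Delta_\tau$.

*Proof of the results in expectation.* Here $\mathbf z\in\mathbb D_k=\Omega$. Assume $\mathbb E\Delta(\mathbf x_{k-1})\le\epsilon_{k-1}$, which holds for $k=1$. Since $2\theta\le1$, Eq. (5) and Jensen's inequality give $\mathbb EV_1\le D_k^2\le t\eta_k\epsilon_k$. Taking expectations in Eq. (9) and summing over $\tau$,

$$\mathbb E\Delta(\mathbf x_k)\le\frac{\epsilon_k}2+\frac{\mathbb EV_1}{2\eta_kt}\le\epsilon_k.$$

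By induction, $\mathbb E\Delta(\mathbf x_K)\le\epsilon_K\le\epsilon$. ∎

*Proof of the results with high probability.* Condition on the first $k-1$ stages, and suppose that $\Delta(\mathbf x_{k-1})\le\epsilon_{k-1}$. Then $\mathbf z\in\mathbb D_k$ by Eq. (5). Hence Eq. (9) holds and $V_\tau\le4D_k^2$. Put

$$W_\tau=2+\frac{V_\tau}{4D_k^2}\in[2,3],\qquad\lambda=\frac{\eta_k}{24D_k^2}.$$

Using Eq. (9), then $2\le W_\tau\le3$ and $\Delta_\tau\ge 0$, and finally $1+s\le e^s$, we get

$$\begin{aligned}\mathbb E_\tau W_{\tau+1}&\le W_\tau+\lambda(6\epsilon_k-12\Delta_\tau)\\&\le W_\tau\big(1+\lambda(3\epsilon_k-4\Delta_\tau)\big)\le W_\tau\,e^{\lambda(3\epsilon_k-4\Delta_\tau)}.\end{aligned}$$

Since $\Delta_\tau$ is known before step $\tau$, the tower property gives

$$\mathbb E\Big[W_{t+1}\exp\Big(\lambda\sum_{\tau=1}^t(4\Delta_\tau-3\epsilon_k)\Big)\Big]\le W_1\le3.$$

If $\Delta(\mathbf x_k)>\epsilon_k$, the variable in brackets exceeds $2e^{\lambda t\epsilon_k}$. By Markov's inequality and Eqs. (6) and (7), this has conditional probability at most

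$$\tfrac32e^{-\lambda t\epsilon_k}\le\tfrac32e^{-t/(24N)}\le p/K.$$

Thus each $k$ is the first stage with $\Delta(\mathbf x_k)>\epsilon_k$ with probability at most $p/K$. With probability at least $1-p$ there is no such stage, and then $\Delta(\mathbf x_K)\le\epsilon$. ∎

**Remark 2:** In S4, the factor $1+d\epsilon$ is at most $2$ once $\epsilon\le1/d$. It comes from the second entry of the minimum defining $\eta_k$, which [Yu *et al.*, 2018] also discard by taking $\epsilon$ small. That reading of their statement is necessary. Let $f(\mathbf x;\xi)$ be the first coordinate of $\mathbf x$ and $\Omega$ the unit ball, with $\mathbf x_0=\mathbf 0$, $G=L=\epsilon_0=1$, $c=\sqrt2$ and $\theta=\epsilon=1/2$. Each step has expected length at most $\eta_1\sqrt{d+2}=O(d^{-3/2})$, so $O(d)$ steps leave an expected error of $1-o(1)$ as $d\to\infty$.

## 4 Conclusions

All the guarantees in the two main theorems of [Yu *et al.*, 2018] follow from the drift inequality (9). Once the iterates are confined to a ball containing a minimizer, the inequality that gives convergence in expectation already gives an exponential tail. The same proof applies to any estimator whose bias and second moment satisfy Eq. (8), including unbounded ones.

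## 5 Appendix

### 5.1 Proof of Lemma 1

Let $\mathbf v$ be uniform in the solid unit ball for Eqs. (2) and (3), and standard Gaussian for Eq. (4). For a Lipschitz function $\phi$, the divergence theorem gives $d\,\mathbb E[\phi(\mathbf u)\mathbf u]=\mathbb E\nabla\phi(\mathbf v)$ in the first case. Integration by parts gives $\mathbb E[\phi(\mathbf u)\mathbf u]=\mathbb E\nabla\phi(\mathbf v)$ in the second.

Average the estimator over $\xi$, take $\phi(\mathbf w)=f(\mathbf x+\delta\mathbf w)$, and use the symmetry of $\mathbf u$. For all three estimators, this gives the smoothing identity $\mathbb E\mathbf g=\mathbb E\nabla f(\mathbf x+\delta\mathbf v)$ of [Flaxman *et al.*, 2005; Nesterov and Spokoiny, 2017]. By convexity and then Jensen's inequality,

$$\langle\mathbb E\mathbf g,\mathbf x-\mathbf z\rangle\ge\mathbb Ef(\mathbf x+\delta\mathbf v)-\mathbb Ef(\mathbf z+\delta\mathbf v)\ge f(\mathbf x)-\mathbb Ef(\mathbf z+\delta\mathbf v).$$

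When $\|\mathbf v\|\le1$, the last expectation is at most $f_*+G\delta$. In the smooth case it is at most $f_*+L\delta^2\,\mathbb E\|\mathbf v\|^2/2$, because the linear Taylor term has mean zero. Finally, $\mathbb E\|\mathbf v\|^2$ is at most $1$ for the ball and equals $d$ for the Gaussian. ∎

### 5.2 Proof of Lemma 2

The bounds $\|\mathbf g^{\rm f}\|\le dB/\delta$ and $\|\mathbf g^{\rm a}\|\le dG$ are immediate from Assumption 1. For the bound $5dG^2$, we may therefore assume $d\ge2$.

Fix $\xi$ and let $\phi(\mathbf w)=f(\mathbf x+\delta\mathbf w;\xi)/\delta$, which is $G$-Lipschitz on the unit ball. By extension and mollification, it is a uniform limit of smooth $G$-Lipschitz functions, so we may assume it is smooth. Take a uniformly random orthonormal pair $(\mathbf u,\mathbf w)$, and join $\mathbf u$ to $-\mathbf u$ by the half circle $\gamma(s)=\mathbf u\cos s+\mathbf w\sin s$. For each $s$, the pair $(\gamma(s),\gamma'(s))$ has the law of $(\mathbf u,\mathbf w)$. By Cauchy–Schwarz,

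$$\begin{aligned}\mathbb E\big(\phi(\mathbf u)-\phi(-\mathbf u)\big)^2&\le\pi\int_0^\pi\mathbb E\langle\nabla\phi(\gamma(s)),\gamma'(s)\rangle^2\,\mathrm ds\\&=\pi^2\,\mathbb E\langle\nabla\phi(\mathbf u),\mathbf w\rangle^2\le\frac{\pi^2G^2}{d-1}.\end{aligned}$$

The last step holds because, given $\mathbf u$, the vector $\mathbf w$ is uniform on the unit sphere of $\mathbf u^\perp$. Multiplying by $d^2/4$ gives $\mathbb E\|\mathbf g^{\rm a}\|^2\le\pi^2dG^2/2\le5dG^2$.

For $\mathbf g^{\rm n}$ we argue as in [Nesterov and Spokoiny, 2017]. Fix $\xi$ and put $\mathbf a=\nabla f(\mathbf x;\xi)$, so that $\|\mathbf a\|\le G$. Smoothness gives

$$\|\mathbf g^{\rm n}\|^2\le\Big(|\langle\mathbf a,\mathbf u\rangle|+\frac{L\delta}2\|\mathbf u\|^2\Big)^2\|\mathbf u\|^2\le2\langle\mathbf a,\mathbf u\rangle^2\|\mathbf u\|^2+\frac{L^2\delta^2}2\|\mathbf u\|^6.$$

The claim follows from the Gaussian moments $\mathbb E[\langle\mathbf a,\mathbf u\rangle^2\|\mathbf u\|^2]=(d+2)\|\mathbf a\|^2$ and $\mathbb E\|\mathbf u\|^6=d(d+2)(d+4)\le(d+2)^3$. ∎
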